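# How many penalty levels are needed for clusters with varying correlation?

Claude

*Autonomous unpublished manuscript*

Multiple penalized regularization sorts covariates into $K$ correlation levels and gives each level its own penalty. In this paper, we determine what each additional level gains. For large equicorrelated clusters, we find the best rates attainable with $K$ levels chosen from the design. If $\kappa$ is the smallest eigenvalue of the correlation matrix, the worst-case prediction error is the usual sparse rate times $\kappa^{-1/K}$. The worst-case estimation error is the usual rate times $\kappa^{-1/(2-2^{1-K})}$. Thus prediction needs of order $\log(1/\kappa)$ levels, while estimation needs only $\log\log(1/\kappa)$. For bounded coefficients and arbitrary $\kappa$, the prediction rate is $(\log p/n)^{K/(K+1)}$ per nonzero coefficient. A two-step method attains these rates without knowing the clusters. The lower bounds cover every convex penalty that is symmetric within levels, even one chosen after seeing the data. For sign consistency, additional levels give no gain in the worst case.

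**Keywords and phrases:** Multi-level correlations, Elastic Net, Convex penalties, Lower bounds, Restricted eigenvalue.

## 1. INTRODUCTION

Covariates in finance and genetics often form clusters, and the strength of correlation differs from one cluster to another. Bonds of similar maturity move almost identically, while stocks in one industry are only moderately correlated. The Lasso [14] and the Elastic Net [19] apply the same penalty to all of them. A penalty strong enough to suppress the noise in a weakly correlated cluster can erase real differences between the members of a strongly correlated one.

Several methods therefore use group information, including the Cluster Elastic Net [16] and the IPF-Lasso [4]. Cao, Wang and Yang [6] proposed multiple penalized regularization (MPR), which forms $K$ groups by thresholding correlations and uses a separate Elastic Net penalty in each. For $q$ nonzero coefficients and restricted eigenvalue $\kappa$, their $l_2$ error bound has order $\sigma\kappa^{-1}\sqrt{q\log p/n}$. This is the bound for the Lasso, and it does not involve $K$. It leaves open whether more levels improve the rate, how many are needed, and where the thresholds belong.

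Existing theory treats the two extreme cases. With one tuning parameter, high correlation calls for a smaller penalty [10, 8], yet the Lasso can have prediction error of order $n^{-1/2}$ for every tuning [8]. Bellec [1] showed that its dependence on the compatibility constant is unavoidable. Lecué and Shang [12] obtained its sharp rate for diagonal covariances, and Celentano and Montanari [7] studied the limits of convex penalties for isotropic designs. With one weight per covariate, Kelner, Koehler, Meka and Rohatgi [11] showed that a rescaled Lasso has a fast rate in models with few latent factors. Rounding such weights to powers of two leaves logarithmically many levels. With of order $n$ small clusters, however, no convex separable penalty has the fast rate [17]. To our knowledge, neither the rates for intermediate $K$ nor any lower bound on the necessary number of levels has been obtained.

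We give matching upper and lower bounds for every $K$ and every list of within-cluster correlations. Both are governed by one explicit partition problem. Its worst-case solutions are the geometric and minimax grids that Perchet, Rigollet, Chassang and Snowberg [13] found for batched bandits. The lower bounds use only the fact that a symmetric convex penalty orders the coefficients in the same way as their residual correlations. They need neither separability nor a fixed tuning parameter.

Section 2 describes the model and the method, and Section 3 states the results. Section 4 covers computation and examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHOD

Consider the model $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ is fixed, $\epsilon\sim N(0,\sigma^2I)$, and the support $S$ of $\beta$ has at most $q$ elements. Set
$$\tau=\sigma\sqrt{\log p/n}.$$
The covariates form unknown clusters $G_1,\dots,G_B$, each of size at least $m\ge2$. The columns of $X$ are
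$$X_j=\sqrt{1-\delta_b}\,F_b+\sqrt{\delta_b}\,Z_j,\qquad j\in G_b, \tag{1}$$
where $F_b$ is common to the cluster, $Z_j$ is specific to the covariate, and $\delta_b\in(0,1]$ is the *gap* of the cluster.

Let $\Sigma$ be the correlation matrix with correlation $1-\delta_b$ within $G_b$ and zero between clusters. If all entries of the $F_b$ and $Z_j$ are independent standard normal, the rows of $X$ are $N(0,\Sigma)$. This is the structure simulated in [6]. The smallest eigenvalue of $\Sigma$ is $\kappa=\min_b\delta_b$. It is attained at a vector with two nonzero entries, so it is also the worst restricted eigenvalue.

For an estimate $\hat\beta$, write $\Delta=\hat\beta-\beta$. Its prediction error is the larger of the in-sample and out-of-sample errors:
$$\mathrm{PE}=\max\{\|X\Delta\|_2^2/n,\ \Delta^{\mathrm T}\Sigma\Delta\}.$$

Let $A_1,\dots,A_K$ be a partition of $\{1,\dots,p\}$ into *levels*, some possibly empty. It may depend on $X$ and $\Sigma$, but not on $y$ or $\beta$. A *$K$-level estimator* is any
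$$\hat\beta\in\arg\min_z\Big\{\frac1{2n}\|y-Xz\|_2^2+P(z)\Big\}, \tag{2}$$
where $P:\mathbb R^p\to(-\infty,\infty]$ is proper, convex, and invariant under permutations of the coordinates within each level. Examples are the MPR penalty
$$\sum_k\big(\lambda_{1,k}\|z_{A_k}\|_1+\lambda_{2,k}\|z_{A_k}\|_2^2/2\big),$$
a separate SLOPE penalty [2] on each level, and group penalties whose groups are the levels.

For $a\in\{1,2\}$ and a list $x$ of positive numbers, define
$$\Gamma_a(x)=\min_{\mathcal I}\ \max_{I\in\mathcal I}\ \frac{\max_{i\in I}x_i}{(\min_{i\in I}x_i)^a}, \tag{3}$$
where $\mathcal I$ ranges over partitions of the indices into at most $K$ nonempty parts. Write $\Gamma_a=\Gamma_a(\delta_1,\dots,\delta_B)$. Then $\Gamma_1\ge1$ and $\Gamma_2\ge1/\kappa$, with equality when $K\ge B$. We use $a=1$ for prediction and $a=2$ for estimation.

**Algorithm**

*Clustering.*

Step 1. Compute $D_{jj'}=\|X_j-X_{j'}\|_2^2/(2n)$, and join $j$ and $j'$ when $D_{jj'}<1/2$. Let $d_j$ be the largest value of $D$ within the connected component of $j$. Set $d_j=1$ if $j$ is isolated.

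Step 2. Given $t>0$, do the following for $k=1,\dots,K$, while unassigned indices remain. Let $u_k$ be the largest unassigned $d_j$, and assign to $A_k$ every unassigned $j$ with $u_k\le t\,d_j^a$.

Step 3. Keep the smallest $t$ for which Step 2 assigns every index.

*Selection and estimation.* Solve (2) with $P(z)=\sum_k9\tau\sqrt{u_k}\,\|z_{A_k}\|_1$.

For standardized columns, $D_{jj'}$ is one minus the sample correlation. The method therefore thresholds correlations among covariates and penalizes the more correlated levels less. It uses $\sigma$, but not $q$, $\kappa$ or the clusters.

## 3. THEORETICAL RESULTS

Fix $\alpha\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend at most on $\alpha$. In particular, they do not depend on $K$. Let $\Phi=(F_1,\dots,F_B,Z_1,\dots,Z_p)$ and $M=\Phi^{\mathrm T}\Phi/n-I$.

**Condition 1.** *There is $N\in[16,\infty]$ such that, for every $s\le N$, each $s\times s$ principal submatrix of $M$ has spectral norm at most $\sqrt{s/N}$.*

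This condition places no restriction on the gaps. When $n\ge C\log p$, the Gaussian design satisfies it with $N=cn/\log p$, with probability at least $1-1/p$. Indeed, the singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [9]. It suffices to take $t^2=Cs\log p$ and a union bound.

We call the design *exact* if $M=0$, which requires $n\ge p+B$. Then $N=\infty$, $X^{\mathrm T}X/n=\Sigma$, and the two prediction errors coincide.

We first bound the error of the proposed method.

**Theorem 1.** *Suppose Condition 1 holds, $B\le q\log p$ and $N\ge C(q+B)\Gamma_a$. With probability at least $1-3/p$, the algorithm with $a=1$ satisfies*
$$\mathrm{PE}\le Cq\tau^2\Gamma_1,$$
*and the algorithm with $a=2$ satisfies*
$$\|\Delta\|_2^2\le Cq\tau^2\Gamma_2,\qquad \|\Delta\|_1\le Cq\tau\sqrt{\Gamma_2}.$$

The next theorem shows that no other choice of levels or penalty does better.

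**Theorem 2.** *Suppose Condition 1 holds, $q\ge2$, $N\ge16q^a\Gamma_a$ and $m\ge Kq\Gamma_ap^\alpha$. For every partition into $K$ levels and every $L>0$, there is a $q$-sparse $\beta$ with $\|\beta\|_\infty\le L$ such that the following holds. With probability at least $1-Cp^{-c}$, all $K$-level estimators on this partition simultaneously satisfy*
$$\mathrm{PE}\ge cq\min\{\tau^2\Gamma_1,\ \kappa L^2\}\qquad\text{if }a=1,$$
$$\|\Delta\|_1\ge cq\min\{\tau\sqrt{\Gamma_2},\ L\}\qquad\text{if }a=2.$$
*If $a=2$ and the design is exact, they also satisfy $\|\Delta\|_2^2\ge cq\min\{\tau^2\Gamma_2,L^2\}$.*

**Remark 1.** For large $L$, the two theorems match on each design that meets their hypotheses. The event in Theorem 2 does not depend on $P$. The bound thus covers cross-validation, and even an oracle that chooses the whole penalty from $y$ and $\beta$. In particular, the ridge terms of MPR cannot improve these rates.

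**Remark 2.** The prediction and $l_1$ lower bounds apply to Gaussian designs with exponentially large $p$. An $l_2$ bound of this generality cannot hold there. For $P=0$, one minimizer is $\beta+X^{\mathrm T}(XX^{\mathrm T})^{-1}\epsilon$, and its $l_2$ error is negligible when $p$ is very large.

**Corollary 1.** *Over all lists of gaps in $[\kappa,1]$,*
$$\max\Gamma_1=\kappa^{-1/K},\qquad \max\sqrt{\Gamma_2}=\kappa^{-1/(2-2^{1-K})}.$$
*The maxima are attained by $K+1$ clusters with gaps, respectively,*
$$\kappa^{k/K}\qquad\text{and}\qquad\kappa^{(1-2^{-k})/(1-2^{-K})},\qquad k=0,\dots,K. \tag{4}$$

**Remark 3.** If every cluster has its own level, then $\Gamma_1=1$ and $\Gamma_2=1/\kappa$. Using only $K$ levels multiplies these values by $\kappa^{-1/K}$ and $\kappa^{-1/(2^K-1)}$ in the worst case. As $\kappa\to0$, the number of levels necessary and sufficient to keep the loss bounded has order $\log(1/\kappa)$ for prediction and $\log\log(1/\kappa)$ for estimation.

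For bounded coefficients, prediction is possible with no lower bound on $\kappa$.

**Theorem 3.** *Let $L\ge\tau$ and $\gamma=(L/\tau)^{2/(K+1)}$. Suppose Condition 1 holds, $B\le q\log p$ and $N\ge C(q+B)\gamma$. Run the algorithm with $a=1$ and with $d_j$ replaced by $\max\{d_j,\gamma^{-K}\}$. For any gaps and any $q$-sparse $\beta$ with $\|\beta\|_1\le qL$, with probability at least $1-3/p$,*
$$\mathrm{PE}\le Cq\tau^2\gamma=Cq\,L^{2/(K+1)}\Big(\frac{\sigma^2\log p}{n}\Big)^{K/(K+1)}.$$
*Conversely, let the gaps be $1,\gamma^{-1},\dots,\gamma^{-K}$, with $q\ge2$ and $m\ge Kq\gamma p^\alpha$. For every partition there is such a $\beta$ for which, with probability at least $1-Cp^{-c}$, all $K$-level estimators have $\mathrm{PE}\ge cq\tau^2\gamma$.*

The case $K=1$ is the familiar slow rate [8, 17]. Each further level improves the exponent, but no fixed number of levels reaches the fast rate.

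We then turn to sign consistency, where the answer is different.

**Theorem 4.** *Suppose the design is exact.*

*(i) If $\min_{j\in S}|\beta_j|>10q\tau\kappa^{-3/2}$, the Lasso with $P(z)=4q\tau\kappa^{-1/2}\|z\|_1$ has $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)$ with probability at least $1-2/p$.*

*(ii) Suppose there are $2K+1$ clusters, all with gap $\kappa\le1/2$, and that $q\ge4$ and $m\ge Kqp^\alpha$. For every partition and every $0<L\le cq\tau\kappa^{-3/2}$, there is a $q$-sparse $\beta$ with nonzero entries $\pm L$ such that, with probability at least $1-Cp^{-c}$, no $K$-level estimator has $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)$.*

**Remark 4.** Part (i) follows the standard argument of Zhao and Yu [18] and Wainwright [15]. Part (ii) shows that additional levels and other convex penalties do not improve its worst-case signal requirement.

## 4. COMPUTATION AND EXAMPLES

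### 4.1 Computing the levels

Step 3 returns $t=\Gamma_a(d)$. To see this, note first that if Step 2 succeeds at $t$, its partition shows that $\Gamma_a(d)\le t$.

Conversely, let $t\ge\Gamma_a(d)$. Then $d_j\le td_j^a$ for all $j$, so each round assigns the index that defines $u_k$. Suppose an index remained after $K$ rounds. Together with the $K$ defining indices, it would give $K+1$ indices of which no two can share a part of value at most $t$ in (3). This is impossible.

It therefore suffices to search over the $p^2$ values $d_j/d_{j'}^a$. The final step is an ordinary weighted Lasso.

### 4.2 Rates and thresholds

Table 1 lists the worst-case rates. As an example of the hypotheses, take a Gaussian design with fixed $K$, a fixed number of equal clusters, $p\asymp\exp(n^{c_1})$, $q\asymp n^{c_2}$ and $\kappa=n^{-c_3}$. Theorems 1 and 2 both apply for large $n$ whenever the $c_i$ are positive and $c_1+2c_2+2c_3<1$.

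*Table 1. Optimal worst-case rates with $K$ levels.*

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | Limit |
|---|---|---|---|---|---|
| $\mathrm{PE}/(q\tau^2)$ | $\kappa^{-1}$ | $\kappa^{-1/2}$ | $\kappa^{-1/3}$ | $\kappa^{-1/4}$ | $1$ |
| $l_1$ error$/(q\tau)$ | $\kappa^{-1}$ | $\kappa^{-2/3}$ | $\kappa^{-4/7}$ | $\kappa^{-8/15}$ | $\kappa^{-1/2}$ |
| Exponent of $\log p/n$ in Theorem 3 | $1/2$ | $2/3$ | $3/4$ | $4/5$ | $1$ |

The worst-case optimal correlation thresholds are one minus the interior points of (4). For $K=3$ and correlations up to $0.99$, they are about $0.78$ and $0.95$ for prediction, and $0.93$ and $0.98$ for estimation.

### 4.3 Levels based on the response

The clustering step of [6] admits a covariate to one of the first $K-1$ levels only if its absolute correlation with $y$ exceeds a threshold. With fixed positive thresholds, this can lose the whole gain in Table 1.

Take an exact design with centered columns and two clusters of gaps $1$ and $\kappa$, where $q\ge2$ and $m\ge q\kappa^{-2}p^\alpha$. Let $\beta$ be the vector from the proof of Theorem 2 for one level and $L=\tau/\kappa$. It is supported on the second cluster and sums to zero, so $\Sigma\beta=\kappa\beta$.

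With probability tending to one, $\|X^{\mathrm T}y\|_\infty/n\le4\tau$ and the sample standard deviation of $y$ is at least $\sigma/2$. All correlations with $y$ are then at most $8\sqrt{\log p/n}$ in absolute value, and every covariate enters the last level. By Theorem 2, for every $K$ and every tuning,
$$\mathrm{PE}\ge cq\tau^2/\kappa,\qquad\|\Delta\|_2^2\ge cq\tau^2/\kappa^2.$$
The algorithm of Section 2 with two levels reduces both errors by a factor of order $1/\kappa$.

## 5. CONCLUSION

We have determined how the accuracy of multiple penalized regularization depends on the number of levels. Prediction needs logarithmically many levels, estimation needs doubly logarithmically many, and worst-case sign recovery needs one.

The results concern large, mutually uncorrelated clusters and levels chosen from the design. Some restriction on the levels is necessary, since two levels chosen freely from $y$ can encode best subset selection. For Gaussian designs with $p\gg n$, our prediction lower bound concerns the larger of two errors, and we have not proved it for the in-sample error alone. Correlation between clusters also remains to be studied.

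## APPENDIX

We first give four lemmas. Let $\lambda(j)=9\tau\sqrt{u_k}$ for $j\in A_k$ be the weights of the algorithm. For any estimate, let $g=X^{\mathrm T}(y-X\hat\beta)/n$.

**Lemma 1.** *Under Condition 1, for all $j,j'\in G_b$,*
$$\delta_b/2\le d_j\le3\delta_b,\qquad \lambda(j)\le3\lambda(j'),\qquad 36\tau^2\delta_b\le\lambda(j)^2\le C\tau^2\Gamma_a\delta_b^a .$$

*Proof of Lemma 1.* For distinct $i,l$, we have $X_i-X_l=\Phi x$, where $x$ has at most four nonzero entries and $\|x\|_2^2=2(1-\Sigma_{il})$. Since $N\ge16$,
$$(1-\Sigma_{il})/2\le D_{il}\le3(1-\Sigma_{il})/2.$$
Hence different clusters are never joined, and all $d_j\le3/2$.

If $\delta_b<1/3$, then $G_b$ is one component. Its members have the same $d_j\in[\delta_b/2,3\delta_b/2]$ and enter the same level. If $\delta_b\ge1/3$, each $d_j$ lies in this interval or equals $1$. Every level meeting $G_b$ then has $u_k\in[1/6,3/2]$. This proves the first two claims.

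Applying an optimal partition of the gaps to the $d_j$ gives $\Gamma_a(d)\le12\Gamma_a$. The last claim follows from $\delta_b/2\le d_j\le u_k\le\Gamma_a(d)d_j^a$. □

**Lemma 2.** *For an integer $s\ge1$, let $|x|_s=\|x\|_2+\|x\|_1/\sqrt s$. If Condition 1 holds and $2s\le N$, then $|x^{\mathrm T}Mx'|\le\sqrt{2s/N}\,|x|_s|x'|_s$ for all $x,x'$.*

*Proof of Lemma 2.* As in [5], split $x$ into blocks of $s$ coordinates in decreasing order of magnitude. Each block after the first has $l_2$ norm at most $s^{-1/2}$ times the $l_1$ norm of the preceding block. The $l_2$ norms therefore sum to at most $|x|_s$. Split $x'$ likewise, and apply Condition 1 to each pair of blocks. □

The next lemma is a standard property of symmetric convex functions, closely related to the grouping effect in [19].

**Lemma 3.** *For a $K$-level estimator, if $i$ and $j$ are in the same level and $\hat\beta_i>\hat\beta_j$, then $g_i\ge g_j$.*

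*Proof of Lemma 3.* Let $z$ be $\hat\beta$ with these two entries exchanged. By symmetry and convexity, $P\le P(\hat\beta)$ on the segment from $\hat\beta$ to $z$. The derivative of the squared loss in this direction must then be nonnegative. It equals $(g_i-g_j)(\hat\beta_i-\hat\beta_j)$. □

**Lemma 4.** *Let $\xi_1,\dots,\xi_J$ be centered and jointly Gaussian, with $\mathrm{Var}(\xi_i)\le2v^2$ and $\mathrm{Var}(\xi_i-\xi_j)\ge v^2$ for $i\ne j$. For an absolute constant $c_0>0$, we have $\max_i\xi_i\ge c_0v\sqrt{\log J}$ with probability at least $1-J^{-c}$.*

*Proof of Lemma 4.* Sudakov's inequality gives $E\max_i\xi_i\ge2c_0v\sqrt{\log J}$. By Gaussian concentration, the maximum falls $t$ below its mean with probability at most $e^{-t^2/(4v^2)}$. See [3] for both facts. □

*Proof of Theorem 1.* Let $\zeta_b=F_b^{\mathrm T}\epsilon/n$. By Condition 1, $\|Z_j\|_2^2\le5n/4$, and $(F_1,\dots,F_B)$ has squared spectral norm at most $2n$. Gaussian tail bounds give, with probability at least $1-3/p$,
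$$\max_j\frac{|Z_j^{\mathrm T}\epsilon|}{n}\le3\tau,\qquad \sum_b\zeta_b^2\le\frac{2\sigma^2}{n}\big(\sqrt B+\sqrt{2\log p}\big)^2\le12q\tau^2 .$$
We work on this event and, as in [11], treat the common and specific parts separately. Set
$$f_b=\sqrt{1-\delta_b}\sum_{j\in G_b}\Delta_j,\qquad v_j=\sqrt{\delta_b}\,\Delta_j\quad(j\in G_b),\qquad\theta=(f,v).$$
Then $X\Delta=\Phi\theta$ and $\|\theta\|_2^2=\Delta^{\mathrm T}\Sigma\Delta$. Let $\theta^b$ keep the entries of $\theta$ belonging to cluster $b$ and set the others to zero. Put
$$q_b=|S\cap G_b|,\qquad\mu_b=\min_{j\in G_b}\lambda(j),\qquad\omega_b=\mu_b/\sqrt{\delta_b}\ge6\tau.$$

The Karush–Kuhn–Tucker (KKT) conditions give $g_j\Delta_j=\lambda(j)|\Delta_j|$ for $j\notin S$, and $g_j\Delta_j\ge-\lambda(j)|\Delta_j|$ for $j\in S$. Sum over $G_b$, and use $g=X^{\mathrm T}(\epsilon-X\Delta)/n$ and $3\tau\sqrt{\delta_b}\le\lambda(j)/2$. We obtain
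$$(\theta^b)^{\mathrm T}(I+M)\theta+\frac12\sum_{j\in G_b}\lambda(j)|\Delta_j|\le|\zeta_bf_b|+2\sum_{j\in S\cap G_b}\lambda(j)|\Delta_j| .$$
Since $\mu_b\le\lambda(j)\le3\mu_b$, this implies
$$(\theta^b)^{\mathrm T}(I+M)\theta+\frac{\mu_b}{2}\|\Delta_{G_b}\|_1\le R_b\|\theta^b\|_2,\qquad R_b=|\zeta_b|+6\omega_b\sqrt{q_b}. \tag{5}$$

Let $\gamma=\Gamma_a^{1/a}$. Lemma 1 gives $\omega_b^2\le C\tau^2\gamma$. For $a=2$, this uses $\omega_b^2=\mu_b\cdot\mu_b/\delta_b$ and $\mu_b\le12\tau$. Hence $R^2:=\sum_bR_b^2\le Cq\tau^2\gamma$.

Take $s=\lceil B+Cq\gamma\rceil$ so that $R\le\tau\sqrt s$, and let $\eta=\sqrt{2s/N}$. The assumption on $N$ gives $\eta\le1/18$. For $a=2$, it also gives $\eta^2R^2\le Cq\tau^2$.

We first bound the prediction error. Summing (5) over $b$ yields
$$\theta^{\mathrm T}(I+M)\theta+3\tau\|v\|_1\le R\|\theta\|_2. \tag{6}$$
The first term is $\|X\Delta\|_2^2/n\ge0$, so $\|v\|_1\le\sqrt s\|\theta\|_2/3$. Also $\|f\|_1\le\sqrt B\|\theta\|_2$. Thus $|\theta|_s\le3\|\theta\|_2$, and Lemma 2 gives $|\theta^{\mathrm T}M\theta|\le\|\theta\|_2^2/2$. By (6),
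$$\|\theta\|_2\le2R,\qquad|\theta|_s\le6R,\qquad\mathrm{PE}\le4R^2. \tag{7}$$
This proves the case $a=1$.

Now let $a=2$. For positive weights $w_b$ with maximum $w^*$, define
$$\vartheta=\sum_bw_b\theta^b,\qquad H^2=\sum_bw_b\|\theta^b\|_2^2,\qquad T=\sum_bw_b\mu_b\|\Delta_{G_b}\|_1.$$
We have $\|\vartheta\|_2\le\sqrt{w^*}H$ and $\|\vartheta\|_1\le\sqrt B\|\vartheta\|_2+T/(6\tau)$. Lemma 2, (7) and $R\le\tau\sqrt s$ give
$$|\vartheta^{\mathrm T}M\theta|\le12\eta R\sqrt{w^*}H+\eta T.$$
Multiplying (5) by $w_b$ and summing, we get
$$H^2+\frac T4\le\Big\{\Big(\sum_bw_bR_b^2\Big)^{1/2}+12\eta R\sqrt{w^*}\Big\}H.$$
Both $H^2$ and $T$ are at most the square of the term in braces. Therefore
$$H^2+T\le Cq\big(\max_bw_b\omega_b^2+w^*\tau^2\big). \tag{8}$$

Recall that $1/\kappa\le\Gamma_2$ and $\mu_b/\delta_b\le C\tau\sqrt{\Gamma_2}$. With $w_b=1/\delta_b$, we have $\|\Delta\|_2^2\le H^2$, and (8) gives the $l_2$ bound. With $w_b=1/\mu_b$, we have $T=\|\Delta\|_1$ and $w^*\le1/(6\tau\sqrt\kappa)$, and (8) gives the $l_1$ bound. □

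*Proof of Theorem 2.* We may assume that $p$ is large. Assign to each cluster a level containing at least $m/K$ of its members. By (3), there are clusters $G_b$ and $G_{b'}$, possibly equal, that are assigned the same level $A$ and satisfy
$$\delta_b\ge\delta_{b'},\qquad\delta_b/\delta_{b'}^a\ge\Gamma_a .$$

Let $q_0=\lfloor q/2\rfloor$, $s=\lceil q\Gamma_a\rceil$ and $J=\lfloor p^\alpha/17\rfloor$. Choose $q_0$ ordered *signal pairs* of indices in $G_{b'}\cap A$. Choose also $4s$ groups of $J$ ordered *null pairs* in $G_b\cap A$. All these pairs can be taken disjoint, since $q+8sJ\le17q\Gamma_aJ\le m/K$. Let $\beta$ equal $(L,-L)$ on each signal pair and zero elsewhere.

For a pair $\pi=(j,j')$ in a cluster with gap $\delta$, put
$$e_\pi=\frac{Z_j-Z_{j'}}{\sqrt{2n}},\qquad\xi_\pi=\frac{e_\pi^{\mathrm T}\epsilon}{\sqrt n},\qquad h_\pi=\frac{e_\pi^{\mathrm T}X\Delta}{\sqrt n}.$$
By (1),
$$g_j-g_{j'}=\sqrt{2\delta}\,(\xi_\pi-h_\pi). \tag{9}$$
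Since $N\ge8s$, the Gram matrix of any $s$ or fewer of the $e_\pi$ has its eigenvalues in $[1/2,3/2]$.

Let $x=(c_0/4)\sigma\sqrt{\log J/n}$, so that $x\ge c\tau$. By Lemma 4, a given group contains a pair with $\xi_\pi\ge4x$ with probability at least $1-J^{-c}$. A given signal pair has $|\xi_\pi|>x$ with probability at most $2J^{-c}$. By Markov's inequality, with probability at least $1-Cp^{-c}$, at least $2s$ null pairs have $\xi_\pi\ge4x$ and at most $q_0/4$ signal pairs have $|\xi_\pi|>x$. This event does not involve $P$. On it, fix any $K$-level estimator.

Let $W=\{j:|\Delta_j|\ge L/2\}$. If $|W|\ge q_0/4$, then $\|\Delta\|_1\ge cqL$, $\|\Delta\|_2^2\ge cqL^2$ and $\mathrm{PE}\ge c\kappa qL^2$, and we are done.

Otherwise, we can choose two sets of pairs that avoid $W$: a set $\mathcal N$ of $s$ null pairs with $\xi_\pi\ge4x$, and a set $\mathcal S$ of at least $q_0/2$ signal pairs with $|\xi_\pi|\le x$. We claim that
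$$h_\pi\ge2x\ \text{ for all }\pi\in\mathcal N,\qquad\text{or}\qquad|h_\pi|\ge x\sqrt{\delta_b/\delta_{b'}}\ \text{ for all }\pi\in\mathcal S. \tag{10}$$
Suppose the first alternative fails at $(j,j')\in\mathcal N$, and take $\pi=(i,i')\in\mathcal S$. Both pairs avoid $W$, so $\hat\beta_i>\hat\beta_j$ and $\hat\beta_{j'}>\hat\beta_{i'}$. Lemma 3 gives $g_i-g_{i'}\ge g_j-g_{j'}$. By (9),
$$\sqrt{\delta_{b'}}\,(\xi_\pi-h_\pi)\ge2x\sqrt{\delta_b}.$$
Since $|\xi_\pi|\le x$ and $\delta_b\ge\delta_{b'}$, the second alternative follows.

Let $a=1$. Over either set of pairs, $\sum h_\pi^2\le\frac32\|X\Delta\|_2^2/n$. By (10), one of the two sums is at least $cq\Gamma_1x^2$. This proves the prediction bound.

Let $a=2$, and write $X\Delta=\Phi\theta$ as above. Each entry of $M$ is at most $\sqrt{2/N}$ in absolute value, and $\|\theta\|_1\le\sqrt2\|\Delta\|_1$. Thus, for every pair $\pi=(j,j')$,
$$\big|h_\pi-\sqrt{\delta/2}\,(\Delta_j-\Delta_{j'})\big|\le3\|\Delta\|_1/\sqrt N. \tag{11}$$
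If the right side exceeds $x/2$, then $\|\Delta\|_1\ge x\sqrt N/6\ge cq\tau\sqrt{\Gamma_2}$. This case cannot occur for an exact design.

Otherwise, (10) and (11) show that $|\Delta_j-\Delta_{j'}|\ge x$ on $s$ disjoint pairs, or that $|\Delta_j-\Delta_{j'}|\ge x\sqrt{\Gamma_2}/2$ on at least $q_0/2$ disjoint pairs. Since $s\ge q\Gamma_2$ and $\Gamma_2\ge1$, either case gives both $\|\Delta\|_1\ge cq\tau\sqrt{\Gamma_2}$ and $\|\Delta\|_2^2\ge cq\tau^2\Gamma_2$. □

*Proof of Corollary 1.* Let $1=x_0\ge\dots\ge x_K=\kappa$ be the relevant sequence in (4). The ratio $x_{k-1}/x_k^a$ has the same value $t$ for all $k$. This value is $\kappa^{-1/K}$ for $a=1$ and $\kappa^{-1/(1-2^{-K})}$ for $a=2$.

Partitioning any list of gaps by the intervals $[x_k,x_{k-1}]$ gives $\Gamma_a\le t$. For the list $x_0,\dots,x_K$ itself, some $k<l$ must share a part, and $x_k/x_l^a\ge x_{l-1}/x_l^a=t$. □

*Proof of Theorem 3.* The modified $d_j$ lie in $[\gamma^{-K},3/2]$, so a geometric partition gives $\Gamma_1(d)\le3\gamma/2$. The proof of Lemma 1 still gives $\lambda(j)\ge6\tau\sqrt{\delta_b}$ and $\lambda(j)\le3\lambda(j')$ within each cluster.

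If $\delta_b\ge\gamma^{-K}$, then $d_j\le3\delta_b$ on $G_b$, and (5) holds with $\omega_b^2\le C\tau^2\gamma$.

For the other clusters, $d_j\le3\gamma^{-K}$, so $\lambda(j)\le C\tau\gamma^{(1-K)/2}$. There we use the KKT bound
$$g_j\Delta_j\ge\lambda(j)(|\hat\beta_j|-|\beta_j|)\ge\lambda(j)(|\Delta_j|-2|\beta_j|).$$
It gives (5) with $R_b=|\zeta_b|$ and an additional term $2\sum_{j\in G_b}\lambda(j)|\beta_j|$ on the right. These additional terms sum to at most $C\tau\gamma^{(1-K)/2}qL=Cq\tau^2\gamma$.

Hence, with $R_0^2=Cq\tau^2\gamma$,
$$\theta^{\mathrm T}(I+M)\theta+3\tau\|v\|_1\le R_0\|\theta\|_2+R_0^2 .$$
If $\|\theta\|_2\le R_0$, then $\mathrm{PE}\le2R_0^2$. Otherwise (6) holds with $R=2R_0$, and the argument for (7) gives $\mathrm{PE}\le16R_0^2$.

For the converse, Corollary 1 gives $\Gamma_1=\gamma$, and $\kappa L^2=\gamma^{-K}L^2=\tau^2\gamma$. Apply Theorem 2. □

*Proof of Theorem 4.* Consider a cluster $G_b$ with gap $\delta$ and $s=|S\cap G_b|$. Put $\nu=(1-\delta)/\{\delta+s(1-\delta)\}$. For $j\in G_b\setminus S$, the projection of $X_j$ on the span of $X_S$ is $\nu\sum_{l\in S\cap G_b}X_l$. Thus every estimate supported on $S$ satisfies
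$$g_j=\nu\sum_{l\in S\cap G_b}g_l+\xi_j,\qquad\xi_j=\frac1n\Big(X_j-\nu\sum_{l\in S\cap G_b}X_l\Big)^{\mathrm T}\epsilon. \tag{12}$$
If $s\ge1$, the projection residual is no longer than $X_j-X_l$ for $l\in S\cap G_b$, so $\mathrm{Var}(\xi_j)\le2\delta\sigma^2/n$. If $s=0$, the variance is $\sigma^2/n$.

(i) With probability at least $1-2/p$, three bounds hold together: $|\xi_j|\le3\tau\sqrt\delta$ whenever $s\ge1$; $|\xi_j|\le2\tau$ whenever $s=0$; and $\|\Sigma_{SS}^{-1}X_S^{\mathrm T}\epsilon/n\|_\infty\le2\tau/\sqrt\kappa$.

Let $\lambda=4q\tau/\sqrt\kappa$, and define $\hat\beta$ by
$$\Delta_{S^c}=0,\qquad\Delta_S=\Sigma_{SS}^{-1}\{X_S^{\mathrm T}\epsilon/n-\lambda\,\mathrm{sign}(\beta_S)\}.$$
The blocks of $\Sigma_{SS}^{-1}$ are $(I-\nu\mathbf 1\mathbf 1^{\mathrm T})/\delta$, and their absolute row sums are at most $2/\kappa$. Hence $\|\Delta\|_\infty\le10q\tau\kappa^{-3/2}$. The signs are therefore correct, and $g_S=\lambda\,\mathrm{sign}(\hat\beta_S)$.

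For $s\ge1$ we have $1-s\nu\ge\delta/q$, so (12) gives
$$|g_j|\le\lambda-4\tau\sqrt\delta+3\tau\sqrt\delta<\lambda.$$
For $s=0$, we have $|g_j|\le2\tau<\lambda$. The KKT conditions hold, and the solution is unique because $\Sigma$ is positive definite.

(ii) By the pigeonhole principle, three clusters each have at least $m/K$ members in a common level $A$. Let $s=\lfloor(q-2)/2\rfloor\ge q/5$. Within $A$, give $\beta$ exactly $s$ entries $L$ in the first cluster, $s$ entries $-L$ in the second, and entries $\beta_i=L$ and $\beta_{i'}=-L$ in the third.

Each of the first two clusters has at least $p^\alpha$ indices in $A\setminus S$. Within either cluster, the differences of the $\xi_j$ have variance $2\kappa\sigma^2/n$. By Lemma 4 and a Gaussian tail bound, for some $x\ge c\tau$, the following holds with probability at least $1-Cp^{-c}$. There are $j,j'\in A\setminus S$, in the first and second clusters respectively, with
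$$\xi_j\ge x\sqrt\kappa,\qquad\xi_{j'}\le-x\sqrt\kappa,\qquad|(X_i-X_{i'})^{\mathrm T}\epsilon|/n\le x\sqrt\kappa/2.$$

Suppose a $K$-level estimator has the correct signs. Lemma 3 and (12) give $g_j\ge s\nu g_j+\xi_j$. Since $1-s\nu\le2\kappa/s$, we get $g_j\ge sx/(2\sqrt\kappa)$. Likewise $g_{j'}\le-sx/(2\sqrt\kappa)$. Using Lemma 3 again, together with $\Delta_i-\Delta_{i'}>-2L$, we obtain
$$\frac{sx}{\sqrt\kappa}\le g_i-g_{i'}=\frac{(X_i-X_{i'})^{\mathrm T}\epsilon}{n}-\kappa(\Delta_i-\Delta_{i'})\le\frac{x\sqrt\kappa}{2}+2\kappa L.$$
Thus $L\ge sx\kappa^{-3/2}/4$. This contradicts the assumption on $L$ when its constant is small enough. □

## REFERENCES

[1] Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[2] Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE—adaptive variable selection via convex optimization. *Annals of Applied Statistics* **9** 1103–1140.

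[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Boulesteix, A.-L., De Bin, R., Jiang, X. and Fuchs, M. (2017). IPF-LASSO: Integrative $L_1$-penalized regression with penalty factors for prediction based on multi-omics data. *Computational and Mathematical Methods in Medicine* **2017** 7691937.

[5] Candès, E. J., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* **59** 1207–1223.

[6] Cao, W., Wang, L. and Yang, Y. (2022). Multiple penalized regularization for clusters with varying correlation levels. *Statistics and Its Interface* **15** 373–382.

[7] Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* **50** 170–196.

[8] Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23** 552–581.

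[9] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland.

[10] Hebiri, M. and Lederer, J. (2013). How correlations influence Lasso prediction. *IEEE Transactions on Information Theory* **59** 1846–1854.

[11] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[12] Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

[13] Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* **44** 660–681.

[14] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society: Series B* **58** 267–288.

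[15] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55** 2183–2202.

[16] Witten, D. M., Shojaie, A. and Zhang, F. (2014). The cluster elastic net for high-dimensional regression with unknown variable grouping. *Technometrics* **56** 112–122.

[17] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* **11** 752–799.

[18] Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* **7** 2541–2563.

[19] Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society: Series B* **67** 301–320.
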